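# Exact Minimax Rates for Contextual Bandits with Unbounded Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. (2025) studied nonparametric contextual bandits with heavy-tailed contexts. For Lipschitz rewards, $K$ actions, margin exponent $\alpha$ and tail exponent $\beta$, they state the regret bound $\tilde O(KT^{1-\min\{\beta,\kappa\}})$, where $\kappa=\frac{(1+\alpha)\beta}{\alpha+(d+2)\beta}$. This paper determines the minimax regret up to a constant factor, jointly in $T$ and $K$. The dependence on $K$ is always a power smaller than one. Logarithms occur at exactly two tail exponents: a factor $\ln(eT/K)$ at $\beta=1/(d+2)$, and a factor of up to $\ln K$ at a new transition point $\beta=1/(d+1-\alpha)$. For $\beta<1$, which covers every moment condition, we also obtain the exact rate for Hölder rewards of any order under the usual margin condition. The algorithms do not need to know $\alpha$, $\beta$ or $T$. Our tail condition concerns the mass of balls, because we show that a condition on the density alone permits almost linear regret.

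## 1. Introduction

In a contextual bandit problem, a learner repeatedly sees a context, picks one of $K$ actions and observes the reward of that action only. The nonparametric theory mostly concerns contexts with a density bounded below on a compact set (Rigollet & Zeevi, 2010; Perchet & Rigollet, 2013; Hu et al., 2020). Zhao et al. (2025) extended it to unbounded contexts. Their main result (Theorem 6) is a regret bound for an adaptive nearest neighbor method, whose power of $T$ agrees with their two-action lower bound.

Three questions remain after that work. The upper and lower bounds differ by $\ln T$, and by $\ln^2T$ at one value of $\beta$. They also differ by a factor $K$. Finally, only Lipschitz rewards are treated. The authors mention the last two restrictions themselves. There is also a difficulty with the hypothesis: under their tail condition alone, no polynomially sublinear regret is possible (Proposition 1).

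| Tail exponent | Lower bound of Zhao et al. | Upper bound of Zhao et al. | Minimax regret (this paper) |
|---|---|---|---|
| $\beta<\frac1{d+2}$ | $T^{1-\beta}$ | $KT^{1-\beta}\ln T$ | $K^{\beta}T^{1-\beta}$ |
| $\beta=\frac1{d+2}$ | $T^{1-\beta}$ | $KT^{1-\beta}\ln^2T$ | $K^{\beta}T^{1-\beta}\ln(eT/K)$ |
| $\frac1{d+2}<\beta<\frac1{d+1-\alpha}$ | $T^{1-\kappa}$ | $KT^{1-\kappa}\ln T$ | $K^{\kappa}T^{1-\kappa}$ |
| $\beta=\frac1{d+1-\alpha}$ | $T^{1-\kappa}$ | $KT^{1-\kappa}\ln T$ | $K^{\kappa}T^{1-\kappa}\ln K$ |
| $\beta>\frac1{d+1-\alpha}$ | $T^{1-\kappa}$ | $KT^{1-\kappa}\ln T$ | $K^{1-\kappa/\beta}T^{1-\kappa}$ |

*Table 1. Orders of regret for Lipschitz rewards under the margin condition of Zhao et al. The last two rows are shown for $\alpha>0$ and $T\ge K^{(d+2)/\alpha}$. Theorems 1 and 2 cover all $T\ge K$.*

We repair the hypothesis, close the first two gaps completely, and extend the result to every smoothness order when $\beta<1$.

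Two ideas give the upper bounds. First, the right confidence level in a region depends on how often the region is visited and on how many actions compete there. The second quantity is unknown. We replace it by the rank of an action in the order in which actions are tested in that region.

Second, a local polynomial fit can be badly conditioned when the design is arbitrary, and this normally costs logarithms. We let cubes share their data, and show that only a geometrically small fraction of them can be badly conditioned.

### 1.1 Contribution

- We prove a lower bound for every $T\ge K$. It contains both critical logarithms and the new transition in $K$ (Theorem 1).
- For smoothness $s\le1$, we give one algorithm that attains this bound up to a constant for all $\alpha\le d/s$ and all $\beta>0$ (Theorem 2).
- For $s>1$ and $\beta<1$, we give a local polynomial algorithm that attains it under the usual margin condition. It needs no density and no regularity of the decision regions (Theorem 3).

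All proofs are in the appendix.

## 2. Related Work

**Bounded contexts.** Rigollet & Zeevi (2010) proved the two-action lower bound. Perchet & Rigollet (2013) attained its order in $T$ by successive elimination on adaptive bins, with a bound that depends on $K$ through $K\ln K$. Slivkins (2014) combined adaptive partitions with optimism. Guan & Jiang (2018) and Reeve et al. (2018) used nearest neighbors. Hu et al. (2020) treated $s>1$ up to logarithms, assuming a density bounded below and regular decision regions.

**Unbounded features.** In classification, Gadat et al. (2016) showed that a tail condition has to be paired with a minimal mass condition. Proposition 1 is the bandit counterpart of this observation. Zhao & Lai (2021) obtained the exponent $\kappa$ for classification. Our tail condition is a slightly weaker form of the lower density condition of Reeve et al. (2021). The closest work on bandits is Zhao et al. (2025), and we know of no later improvement of it.

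**Techniques.** Lowering the confidence level to remove logarithms is the idea of MOSS (Audibert & Bubeck, 2009). Lattimore (2015, 2018) made the level depend on the competition between actions, and our rank rule is a local variant of that idea. Storing a sample at the first level where it is uncertain comes from Auer (2002). Determinant doubling comes from the barycentric spanners of Awerbuch & Kleinberg (2008). Our use of the Remez inequality on a grid is close to Yomdin (2011). The testing step of the lower bound follows Auer et al. (2002).

## 3. Preliminaries

Contexts $X_t\in\mathbb R^d$ have law $\mu$, and there are $K\ge2$ actions. Action $A_t$ yields $Y_t=\eta_{A_t}(X_t)+W_{t,A_t}$. The vectors $(X_t,W_{t,1},\dots,W_{t,K})$ are i.i.d. Put $\eta^*=\max_a\eta_a$ and $\Delta_a=\eta^*-\eta_a$. The regret is
$$R=\mathbb E\sum_{t=1}^T\Delta_{A_t}(X_t).$$
We write $\|\cdot\|$ for the maximum norm and $B(x,r)$ for its closed balls. Rewards are rescaled so that the noise and smoothness constants are at most one.

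**Assumption 1.** Let $\alpha\ge0$, $H\in[1,K]$, $s>0$ and $s_0=\lceil s\rceil-1$.

(a) For all $u>0$,
$$\max_a\mu(0<\Delta_a<u)\le C_\alpha u^\alpha,\qquad \mu(\exists a:0<\Delta_a<u)\le HC_\alpha u^\alpha. \tag{1}$$

(b) $\mathbb E[e^{\lambda W_{t,a}}\mid X_t]\le e^{\lambda^2/2}$ for all $\lambda$ and $a$.

(c) Each $\eta_a$ has partial derivatives of orders $1,\dots,s_0$ bounded by one. Its Taylor polynomial $\mathsf T_x$ of degree $s_0$ at $x$ satisfies $|\eta_a(x')-\mathsf T_x(x')|\le\|x'-x\|^s$ for all $x,x'$.

The parameter $H$ joins the two margin conditions in the literature. For $H=K$, the second inequality in (1) follows from the first, and we get the condition of Zhao et al. For $H=1$ we get the usual condition of Perchet & Rigollet (2013). The Lipschitz case is $s=1$.

**Assumption 2.** Let $\beta\in(0,\infty)$ and $M\ge1$.

(a) For all $m>0$ and $r\in(0,1]$,
$$\mathrm P\big(\mu(B(X,r))\le mr^d\big)\le C_\beta m^\beta. \tag{2}$$

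(b) $\Delta_a\le M$ on the support of $\mu$, for all $a$.

In place of (2), Zhao et al. assume a density $f$ with
$$\mathrm P(f(X)\le m)\le Cm^\beta\quad\text{for all }m>0. \tag{3}$$
This does not prevent the support from breaking into small, distant pieces.

**Proposition 1.** Let $K=2$ and $s=1$. There is a density satisfying (3) for every $\beta$ with the following property. For every policy and every $T$, some rewards satisfying Assumptions 1 and 2(b), with $C_\alpha=M=1$ and any $\alpha$, give $R\ge cT/\ln(eT)$. Here $c>0$ is an absolute constant.

Theorem 6 of Zhao et al. therefore needs a further hypothesis. Condition (2) includes the standard one.

**Example 1.** If (3) holds together with the minimal mass condition $\mu(B(x,r))\ge cf(x)r^d$ for $r\le1$, then (2) holds with the same $\beta$.

**Example 2** (compare Reeve et al., 2021). If $\mathbb E\|X\|^q<\infty$, then (2) holds with $\beta=q/(q+d)$. If the support is bounded, it holds with $\beta=1$. No density is required.

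**Notation.** Constants, including those in $\lesssim$ and $\asymp$, depend only on $d,s,\alpha,\beta,C_\alpha,C_\beta,M$. They never depend on $T$, $K$ or $H$. Let $\mathcal Q_\ell$ be the set of half-open dyadic cubes of side $2^{-\ell}$, for levels $\ell\ge0$. Let $Q_\ell(x)$ be the one containing $x$, and put $\epsilon_\ell=2^{-s\ell}$.

## 4. Minimax Analysis

Let $n=T/K\ge1$, and put
$$D=2+\frac ds,\qquad\kappa=\frac{(1+\alpha)\beta}{\alpha+D\beta},\qquad\beta_1=\frac1D.$$
When $\alpha\le d/s$, also put
$$\beta_2=\frac1{D-1-\alpha},\qquad\nu=1-\kappa-\frac\kappa\beta,\qquad G_*=\min\{H,\,n^{\alpha/(D-\alpha)}\}.$$
Then $\kappa<\beta$ exactly when $\beta>\beta_1$. Moreover $\beta_1<\beta_2\le1$, and $\nu$ has the sign of $\beta-\beta_2$. Define
$$\psi(n)=\begin{cases}n^{-\beta}&\beta<\beta_1\\ n^{-\beta}\ln(en)&\beta=\beta_1\\ n^{-\kappa}&\beta>\beta_1,\end{cases}\qquad
\chi(n)=\begin{cases}1&\beta<\beta_2\\ \ln(eG_*)&\beta=\beta_2\\ G_*^{\nu}&\beta>\beta_2.\end{cases}$$

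**Theorem 1.** Let $\mathcal F$ be the class of problems satisfying Assumptions 1 and 2, where $C_\alpha$ and $C_\beta$ exceed a constant depending on $d,s,\alpha,\beta$. Let $T\ge K$.

1. If $s\le1$ and $\alpha\le d/s$, then $\inf_\pi\sup_{\mathcal F}R\gtrsim T\psi(n)\chi(n)$.
2. If $s>1$ and $\beta\le1$, then $\inf_\pi\sup_{\mathcal F}R\gtrsim T\psi(n)$.

The hard problems have Gaussian noise and densities of the kind in Example 1.

*Proof outline.* Split the actions into $G$ groups, and split a region of mass $w$ into $G$ districts. In each district, one group is within $\gamma$ of optimal. The margin condition allows $w=G\gamma^\alpha$, and the tail condition allows density $w^{1/\beta}$. The best action cannot be identified when $nGw^{1/\beta}\gamma^D\approx1$. This gives regret $Tn^{-\kappa}G^\nu$, so splitting the actions helps the adversary exactly when $\beta>\beta_2$.

At $\beta_2$, all values of $G$ are equally hard. At $\beta_1$, a whole range of gaps $\gamma$ is equally hard. In both cases, logarithmically many regions fit into one problem. Appendix C gives the full proof.

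## 5. Partition Method with Ranked Confidence

This section treats $s\le1$. Time is divided into epochs $\{\tau,\dots,2\tau-1\}$ with $\tau=1,2,4,\dots$. At the start of an epoch all rewards are discarded. Only the counts $\hat n(Q)=\#\{t<\tau:X_t\in Q\}$ are used.

A *test* is a pair $(a,Q)$ of an action and a cube $Q\in\mathcal Q_\ell$. Once opened, it runs until it has received its quota of rewards, and then it is complete. The $j$-th test opened on $Q$ in the epoch has *rank* $j$ and quota
$$\Big\lceil2\epsilon_\ell^{-2}\ln\Big(e+\frac{\hat n(Q)\epsilon_\ell^2}{j}\Big)\Big\rceil. \tag{4}$$
A complete test has the value $U(a,Q)$, equal to its mean reward plus $2\epsilon_\ell$.

Let $\ell_a(x)$ be the first level $\ell$ at which $(a,Q_\ell(x))$ is not complete. The index of action $a$ is
$$U_a(x)=U(a,Q_{\ell_a(x)-1}(x)),$$
with $U_a(x)=\infty$ if $\ell_a(x)=0$.

> **Algorithm 1.** In round $t$:
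> 1. While some point $x$ lies in no cube with a running test, choose such an $x$ by a fixed rule, take $a\in\arg\max_bU_b(x)$, and open $(a,Q_{\ell_a(x)}(x))$.
> 2. Receive $X_t$. Among the running tests whose cube contains $X_t$, select the one with the largest cube.
> 3. Pull the action of that test and give it the reward.

Two tests on the same cube never run at the same time, so step 2 is well defined. Within a unit cube, step 1 ends after finitely many iterations, since it uses only that cube and children of cubes with a complete test. Unit cubes do not interact. Hence step 1 can be postponed in each unit cube until a context arrives there, provided the rule ignores the position of that context.

**Theorem 2.** Let $s\le1$, $\alpha\le d/s$ and $T\ge K$. Under Assumptions 1 and 2, Algorithm 1 satisfies
$$R\lesssim T\psi(n)\chi(n).$$

With Theorem 1, this identifies the minimax regret up to a constant. Table 1 is the case $s=1$, $H=K$.

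**Remark 1.** The two margin conditions give the same rate for $\beta<\beta_2$, but they separate from $\beta_2$ onward. For example, let $d=s=\alpha=\beta=1$ and $T\ge K^3$. The minimax regret is of order $\sqrt{KT}$ for $H=1$ and $\sqrt{KT}\ln K$ for $H=K$. Algorithm 1 attains both without knowing $H$.

## 6. Local Polynomial Method

Now let $s>1$. Each unit cube is run as a separate problem, and is restarted in epochs of $\tau=1,2,4,\dots$ visits to that cube. Within an epoch, put
$$\delta_\ell=(e+\tau\epsilon_\ell^D/K)^{-1},\qquad N_\ell=\lceil2\epsilon_\ell^{-2}\ln(1/\delta_\ell)\rceil.$$
For $Q\in\mathcal Q_\ell$ with center $x_Q$, let $z_Q(x)\in\mathbb R^p$ list the monomials of degree at most $s_0$ in $2^\ell(x-x_Q)$, starting with the constant one. The following objects are kept separately for each action.

**Batches.** A cube $Q\in\mathcal Q_\ell$ passes through stages $j=1,2,\dots$ and stores samples in bins. When a bin reaches $jN_\ell$ samples in stage $j$, these samples become a *batch*. All bins of $Q$ are then emptied, and the next stage begins.

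**Measurements.** Consider a batch in a cube $Q'\in\mathcal Q_\ell$ of the same unit cube as $Q$. Let $k\ge0$ be minimal such that $Q$ and $Q'$ lie in one cube of level $\ell-k$. The batch gives $Q$ the *measurement*
$$(v,y)=2^{-sk}\big(\text{batch mean of }z_Q(X_t),\ \text{batch mean of }Y_t\big). \tag{5}$$
In addition, $Q$ has the prior measurements $(\epsilon_\ell e_i,0)$ for $i=2,\dots,p$, where $e_i$ are the coordinate vectors.

**Coverage.** In stage 1, $Q$ has one bin and covers no point. At the start of each later stage, it selects $p$ of its measurements $(v_i,y_i)$ that maximize $|\det(v_1,\dots,v_p)|$. The maximum is positive, because the first batch and the priors form a basis.

Write $z_Q(x)=\sum_i\lambda_i(x)v_i$. Then $Q$ *covers* $x\in Q$ if $|\lambda_i(x)|\le2$ for all $i$. There are $2p$ bins. An uncovered point belongs to the bin $(i,\operatorname{sign}\lambda_i(x))$ for the first $i$ with $|\lambda_i(x)|>2$.

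**Index.** Let $\ell_a(x)$ be the first level $\ell$ at which $Q_\ell(x)$ does not cover $x$ for action $a$. If $\ell_a(x)=0$, put $U_a(x)=\infty$. Otherwise use the cube of level $\ell=\ell_a(x)-1$, and put
$$U_a(x)=\sum_i\lambda_i(x)y_i+(4p+1)\epsilon_\ell. \tag{6}$$

> **Algorithm 2.** In round $t$:
> 1. Receive $X_t$ and pull $a\in\arg\max_bU_b(X_t)$.
> 2. Store $(X_t,Y_t)$ in its bin, for action $a$, in the cube $Q_{\ell_a(X_t)}(X_t)$.

**Theorem 3.** Let $s>1$, $\alpha\ge0$, $\beta<1$ and $T\ge K$. Under Assumptions 1 and 2, Algorithm 2 satisfies
$$R\lesssim T\psi(n)\,H^{\max\{0,\,1-\kappa/\beta\}}.$$

This matches Theorem 1 jointly in $T$ and $K$ when $H=1$, and for every $H$ when $\beta\le\beta_1$. For fixed $K$, it gives the exact order in $T$ under either margin condition.

**Remark 2.** Condition (2) with $\beta=1$ implies it for every smaller $\beta$. So Algorithm 2 also attains the optimal power of $T$ at $\beta=1$, up to a factor $T^{o(1)}$. Under (3), an exponent $\beta>1$ forces the set $\{f>0\}$ to have finite volume.

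## 7. Conclusion

For $s\le1$ and $\alpha\le d/s$, the minimax regret with unbounded contexts is now known up to a constant, for every tail exponent and every number of actions. For $s>1$, the same holds when $\beta<1$ under the usual margin condition.

Two cases with $s>1$ are not settled here. One is the exact rate for $\beta\ge1$. The other is the dependence on $H$ for $\beta>\beta_1$. Both algorithms require $s$ and bounds on the noise and smoothness constants.

## Appendix A. The Tail Condition

**Proof of Proposition 1.** Take $p_i\propto1/(i\ln^2(i+1))$ with $\sum_{i\ge1}p_i=1$. Take cubes $S_i$ of volume $p_i$ at mutual distance at least 2, and let $f=1$ on their union. Then (3) holds with $C=1$.

Let $\eta_2=0$, and let $\eta_1$ equal an independent random sign on each $S_i$. This function extends to a 1-Lipschitz function on $\mathbb R^d$. All gaps on the support are 0 or 1, so (1) holds.

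The first visit to each $S_i$ has expected regret $1/2$. Since $p_i\le1/i$, the regret averaged over the signs is at least
$$\frac12\sum_i\big(1-(1-p_i)^T\big)\ge\frac T4\sum_{i\ge T}p_i\ge\frac{cT}{\ln(eT)}.\qquad\square$$

**The examples.** Example 1 is immediate. For Example 2, let $t\ge1$ and cover $[-t,t]^d$ by at most $(3t/r)^d$ cubes of side $r$. A cube containing a point $x$ with $\mu(B(x,r))\le mr^d$ has mass at most $mr^d$. So the left side of (2) is at most $\mathrm P(\|X\|>t)+(3t)^dm$. For $m\le1$, take $t=m^{-1/(q+d)}$, or a constant $t$ if the support is bounded.

## Appendix B. Basic Tools

Define
$$\varphi(z)=\int_1^\infty\min\{1,tz\}\frac{dt}{t^2}=\begin{cases}z\ln(e/z)&0\le z\le1\\1&z\ge1.\end{cases}$$
This function is nondecreasing, concave and subadditive. It satisfies
$$\varphi(tz)\le\max\{t,\varphi(t)\}\,\varphi(z)\qquad(t\ge0,\ z\le1). \tag{7}$$
Put $u_i=M2^{-i}$ for $i\ge1$. Summing geometric series gives, for fixed $0<a<b$ and all $v>0$,
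$$\sum_iu_i^a\min\{1,v/u_i\}^b\lesssim v^a. \tag{8}$$
Likewise, for $\beta\le\beta_1$ and $n\ge1$,
$$\sum_iu_i\min\{1,(nu_i^D)^{-\beta}\}\lesssim\psi(n). \tag{9}$$
At $\beta=\beta_1$ the terms of (9) equal $\min\{u_i,n^{-\beta}\}$, which produces the logarithm.

**Lemma 1.** Suppose a number $N$ is fixed at a stopping time, and later rounds are selected before their rewards are seen. Let $\xi$ be the mean noise of the first $N$ selected rounds, or 0 if there are fewer. Given the past at the stopping time, each of the events $\xi>z$ and $\xi<-z$ has probability at most $e^{-Nz^2/2}$, for $z>0$. This remains true given all contexts.

*Proof.* Let $I_t$ indicate selection. Apply optional stopping to the supermartingales $\exp\sum_tI_t(\pm zW_{t,A_t}-z^2/2)$. $\square$

For $\mathcal C\subset\mathcal Q_\ell$ and $h=2^{-\ell}$, define
$$\Phi(\mathcal C,m)=\sum_{Q\in\mathcal C}\min\{\mu(Q),mh^d\},\qquad\Phi^*(\mathcal C,m)=\sum_{Q\in\mathcal C}\mu(Q)\,\varphi\Big(\frac{mh^d}{\mu(Q)}\Big).$$
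Cubes of zero mass contribute zero. Each cube has $3^d$ neighbors, counting itself. Let $\mathcal C^{(k)}$ consist of the cubes within $k$ neighbor steps of $\mathcal C$.

**Lemma 2.** Under (2), the following bounds hold for both $\Phi$ and $\Phi^*$.

(i) If $\beta<1$, then $\Phi(\mathcal Q_\ell,m)\lesssim m^\beta$.

(ii) Fix $0<\theta<\min\{1,\beta\}$ and $k=\lceil1/(1-\theta)\rceil$. If $\mathcal C^{(k)}$ has total mass at most $w$, then $\Phi(\mathcal C,m)\lesssim w\min\{1,mw^{-1/\beta}\}^\theta$.

The proof is in Appendix F.1.

## Appendix C. Proof of Theorem 1

**Parameters.** We use finitely many *blocks*. Each has parameters $\gamma,w\in(0,1]$ and $G=g^d$, with $g$ an integer. With $h=\gamma^{1/s}$, they will satisfy
$$w\le G\gamma^\alpha,\qquad nGw^{1/\beta}\gamma^D=1,\qquad Gh^d\le w^{1-1/\beta},\qquad G\le\min\{H,K/2\}. \tag{10}$$

If $\beta\le\beta_1$, take one block for each $\gamma=2^{-i}\in[n^{-1/(D+\alpha/\beta)},1]$, with $G=1$ and $w=(n\gamma^D)^{-\beta}$.

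If $\beta>\beta_1$, a block is determined by $G$ through
$$\gamma=(nG^{1+1/\beta})^{-1/(D+\alpha/\beta)},\qquad w=G\gamma^\alpha=(G^{D-\alpha}n^{-\alpha})^{1/(D+\alpha/\beta)}.$$
Then $w\gamma=n^{-\kappa}G^\nu$. We choose the values of $G$ as follows.

- If $s>1$ or $\beta<\beta_2$, use only $G=1$.
- If $s\le1$ and $\beta=\beta_2$, use all $G=2^{di}\le\max\{1,G_*/2\}$ with $i\ge0$.
- If $s\le1$ and $\beta>\beta_2$, use only the largest of these values.

The third condition in (10) is clear when $G=1$ and $\beta\le1$. In the other cases $\alpha\le d/s$, so $Gh^d\le G\gamma^\alpha=w\le w^{1-1/\beta}$. The remaining conditions follow directly from the definitions.

Several blocks occur only when $\beta\le1$. Along them, $\gamma$ decreases and $w$ increases geometrically. In every case, $T\sum w\gamma$ is at least a constant times the claimed lower bound. It therefore suffices to prove $R\gtrsim T\sum w\gamma$.

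**Contexts.** A block is a cube of side $b$, where $b$ is the smallest multiple of $gh$ with $b^d\ge w^{1-1/\beta}$. By (10), $b^d\asymp w^{1-1/\beta}$. Split the block into $G$ equal cubes, called *districts*, and split these into *cells* of side $h$. The *core* of a cell is the concentric cube of side $h/2$.

Spread mass $c'w$ uniformly over the cores of the block, where the constant $c'$ ensures $c'\sum w\le1/2$. The density there is $f\asymp w^{1/\beta}$, and each core has mass at most $w^{1/\beta}h^d$. Spread the remaining mass uniformly over $[0,1]^d$.

If all blocks have $b\ge1$, place them at distance at least one from each other and from $[0,1]^d$. Otherwise $\beta>1$ and there is a single block. Place it at $[1+b,1+2b]\times[0,b]^{d-1}$.

Since the masses are geometric, $\mathrm P(f(X)\le m)\lesssim m^\beta$. To check minimal mass, let $x$ be in a core and $r\le1$.

- If $r\le b$, the cores fill a volume of at least $(r/4)^d$ in $B(x,r)$.
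- If $b<r\le4b$, they fill at least $(r/16)^d$.
- If $r>4b$, the ball contains a part of $[0,1]^d$ of volume at least $(r/2)^d$.

Thus $\mu(B(x,r))\gtrsim f(x)r^d$. The same holds on $[0,1]^d$, so Example 1 gives (2).

**Rewards.** In each block, partition the actions into $G$ groups of size at least $\lfloor K/G\rfloor$, one for each district. Independently for each cell, draw a *winner* uniformly from the group of its district. Let $c\le1/4$ be a small constant. On the core of the cell, put
$$\eta_a(x)=c\gamma\,\mathbf 1(a\text{ is the winner})-c\min\{1,\operatorname{dist}(x,\text{district of }a)\}^s.$$
On $[0,1]^d$ put $\eta_a=0$. The noise is standard Gaussian. On a core, every action except the winner has gap in $[c\gamma,2c]$.

Let $s\le1$. Distinct cores of a block are at least $h/2$ apart, and $|\eta_a|\le c\min\{1,b\}^s$ on them. So $\eta_a$ is $s$-Hölder on the support with constant $3c$. The formula $\inf_{x'}\{\eta_a(x')+3c\|x-x'\|^s\}$, with $x'$ ranging over the support, extends it to $\mathbb R^d$.

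Let $s>1$. Then $G=1$ and the distance term vanishes. Extend the first term by a rescaled fixed smooth bump that equals one on the core and is supported inside the cell. Since $\gamma=h^s$, Assumption 1(c) holds for small $c$.

**Margin.** We may assume $\alpha>0$ and $u\le c$. Only blocks with $c\gamma<u$ contain gaps in $(0,u)$. Their total mass is at most $\sum G\gamma^\alpha\lesssim Hu^\alpha$, which gives the second inequality in (1). If every $G$ equals 1, the same sum gives the first.

Otherwise $s\le1$, and $\Delta_a(x)<u$ forces $x$ to be within $(u/c)^{1/s}$ of the district of $a$. In one block, these points have mass
$$\lesssim w^{1/\beta}(b/g+u^{1/s})^d\lesssim\gamma^\alpha+w^{1/\beta}u^{d/s}.$$
The sum over blocks with $c\gamma<u$ is $\lesssim u^\alpha+u^{d/s}\lesssim u^\alpha$.

**Regret.** Fix a cell, with core mass $\zeta$ and group size $J\ge\max\{2,K/(2G)\}$. Condition on the winners of all other cells. Let $P_a$ be the law of the observations when $a$ wins this cell, and let $P_0$ be the law with no winner there. The core receives $T\zeta$ visits on average. By the chain rule and (10),
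$$\sum_a\mathrm{KL}(P_0\|P_a)\le\frac{T\zeta c^2\gamma^2}2\le\frac{c^2K}{2G}\le c^2J.$$
By Pinsker's and Jensen's inequalities, the total variation distance between $P_0$ and $P_a$ is at most $1/4$ on average over $a$.

Let $q_{t,a}\in[0,1]$ be the probability of playing $a$, given the history before round $t$ and the event that $X_t$ is in the core. It is the same function of the history under all these laws, and $\sum_aq_{t,a}\le1$. Hence
$$\frac1J\sum_a\mathbb E_aq_{t,a}\le\frac1J+\frac14\le\frac34.$$
The cell contributes at least $T\zeta c\gamma/4$ to the average regret. Summing over cells gives $R\gtrsim T\sum w\gamma$ for some choice of winners. $\square$

## Appendix D. Proof of Theorem 2

Fix an epoch of length $\tau$, with regret $R_\tau$. For $Q\in\mathcal Q_\ell$, put $\rho(Q)=\tau\mu(Q)\epsilon_\ell^2$. Let $\pi_t(x)$ be the action that would be played if $X_t=x$. The map $\pi_t$ is determined before $X_t$ is drawn. Let $S(x,u)$ count the rounds of the epoch with $u<\Delta_{\pi_t(x)}(x)\le2u$. Then
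$$R_\tau\le\sum_i2u_i\int\mathbb ES(x,u_i)\,\mu(dx). \tag{11}$$

**Lemma 3.** For $\mu$-almost every $x$ and every $u>0$,
$$\mathbb ES(x,u)\lesssim\tau\sum_{\ell\ge0}\varphi\Big(\frac{J_\ell}{\rho(Q_\ell(x))}\Big),\qquad J_\ell=\sum_{a:\Delta_a(x)>u/4}\exp\Big(-\frac{\Delta_a(x)^2}{256\epsilon_\ell^2}\Big).$$

Let $K_i(x)=\#\{a:u_i<\Delta_a(x)\le2u_i\}$ and $K_i(Q)=\max_{x\in Q}K_i(x)$.

**Lemma 4.** For any levels $\ell_i$ with $\epsilon_{\ell_i}\asymp u_i$,
$$R_\tau\lesssim\tau\sum_iu_i\sum_{Q\in\mathcal Q_{\ell_i}}\mu(Q)\,\varphi\Big(\frac{K_i(Q)}{\rho(Q)}\Big).$$

These lemmas are proved in Appendices F.2 and F.3. Suppose $\tau\ge K$. Until the last paragraph of this proof, $n$ denotes $\tau/K$.

**Case $\beta\le\beta_1$.** Use $K_i(Q)\le K$. By Lemma 2(i), the inner sum in Lemma 4 is $\lesssim\min\{1,(nu_i^D)^{-\beta}\}$. Then (9) gives $R_\tau\lesssim\tau\psi(n)$.

**Case $\beta>\beta_1$.** Here $1/D\le\kappa<\min\{1,\beta\}$. Fix $\theta\in(\kappa,\min\{1,\beta\})$, and take $k$ from Lemma 2(ii). Let $\ell_i$ be the smallest level with $2(k+1)^s\epsilon_{\ell_i}\le u_i/2$. For $G=1,2,4,\dots$, put
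$$\mathcal C_{i,G}=\{Q\in\mathcal Q_{\ell_i}:K/(2G)<K_i(Q)\le K/G\}.$$
The gaps are $s$-Hölder with constant 2. So at every point of every cube of $\mathcal C_{i,G}^{(k)}$, more than $K/(2G)$ actions have gap in $(0,3u_i)$. By Markov's inequality and (1), these cubes have total mass $\lesssim\bar Gu_i^\alpha$, where $\bar G=\min\{G,H\}$.

Lemma 4 gives $R_\tau\lesssim\tau\sum_GI_G$, where
$$I_G=\sum_iu_i\,\Phi^*\big(\mathcal C_{i,G},(nG\epsilon_{\ell_i}^D)^{-1}\big).$$
Apply Lemma 2(ii) with $w\asymp\bar Gu_i^\alpha$, and again with $w=1$. Since $\theta(D+\alpha/\beta)>1+\alpha$ and $\theta D>1$, (8) yields
$$I_G\lesssim\sum_i\bar Gu_i^{1+\alpha}\min\big\{1,(nG\bar G^{1/\beta}u_i^{D+\alpha/\beta})^{-1}\big\}^\theta\lesssim\bar G\,(nG\bar G^{1/\beta})^{-\kappa}, \tag{12}$$
$$I_G\lesssim\sum_iu_i\min\{1,(nGu_i^D)^{-1}\}^\theta\lesssim(nG)^{-1/D}. \tag{13}$$

For $G\le G_*$, (12) reads $I_G\lesssim n^{-\kappa}G^\nu$. These terms sum to $O(n^{-\kappa}\chi(n))$. For $G>G_*$ there are two possibilities.

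- If $G_*=H$, then (12) reads $I_G\lesssim n^{-\kappa}G_*^\nu(G_*/G)^\kappa$.
- If $G_*=n^{\alpha/(D-\alpha)}$, then $(nG_*)^{-1/D}=n^{-1/(D-\alpha)}=n^{-\kappa}G_*^\nu$. So (13) reads $I_G\lesssim n^{-\kappa}G_*^\nu(G_*/G)^{1/D}$.

Both series are geometric, and $G_*^\nu\le\chi(n)$. Thus $R_\tau\lesssim\tau\psi(n)\chi(n)$.

**Sum over epochs.** Extend the last epoch to its full length. The epochs with $\tau<K$ cost at most $2MK$. The function $n\psi(n)\chi(n)$ is a positive power of $n$ times a nondecreasing factor that is at least one. So the sum over dyadic $\tau\le T$ is $\lesssim T\psi(T/K)\chi(T/K)$. $\square$

## Appendix E. Proof of Theorem 3

Condition on all contexts. Fix a unit cube and one of its epochs, with parameter $\tau$. Until (16), all cubes lie in this unit cube. Let $m(a,Q)$ be the number of samples stored for action $a$ in $Q$ during the epoch.

**Lemma 5.** For every $a$ and $\ell$, and every realization,
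$$\sum_{Q\in\mathcal Q_\ell}m(a,Q)^2\lesssim2^{\ell d}N_\ell^2.$$

The proof is in Appendix F.4.

**Accuracy of the index.** For $Q\in\mathcal Q_\ell$, let $Z(a,Q)$ be the largest value of $2^{-sk}|\xi|/\epsilon_\ell$ over all level-$\ell$ batches of $a$, or 0 if there are none. Here $\xi$ is the mean noise of the batch and $k$ is as in (5). Apply Lemma 1 to each cube, stage and bin. Since $\delta_\ell\le1/e$, for $z\ge1$ we get
$$\mathrm P(Z(a,Q)>z)\le\sum_{k\ge0}2^{kd}\sum_{j\ge1}4p\,\delta_\ell^{\,j4^{sk}z^2}\lesssim\delta_\ell^{z^2}. \tag{14}$$

Write the Taylor polynomial of $\eta_a$ at $x_Q$ as $c_Q^\top z_Q$. On the ancestor of $Q$ of level $\ell-k$, it is within $2^{sk}\epsilon_\ell$ of $\eta_a$. All entries of $c_Q$ except the first are at most one in absolute value. Hence every measurement of $Q$, including the priors, satisfies
$$|y-c_Q^\top v|\le(1+Z)\epsilon_\ell,\qquad Z=Z(a,Q).$$
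Whenever the index (6) is computed from $Q$, it follows that
$$2p(1-Z)\epsilon_\ell\le U_a(x)-\eta_a(x)\le(6p+2+2pZ)\epsilon_\ell. \tag{15}$$

Fix $u\in(0,M]$. Suppose $\Delta_{A_t}(X_t)>u$, and let $a^*$ be the first optimal action at $X_t$. Then either $U_{a^*}(X_t)<\eta^*(X_t)-u/2$, or $U_{A_t}(X_t)>\eta_{A_t}(X_t)+u/2$. We count the two kinds of rounds, writing $c$ for a small positive constant.

**The optimal action is underestimated.** By (15), this requires $Z(a^*,Q_\ell(X_t))>1+u/(4p\epsilon_\ell)$ for some $\ell$. Given the contexts, the action and the cubes are not random. By (14), the expected number of such rounds is
$$\lesssim\tau\sum_\ell\delta_\ell e^{-cu^2/\epsilon_\ell^2}\le K\sum_\ell\epsilon_\ell^{-D}e^{-cu^2/\epsilon_\ell^2}\lesssim Ku^{-D}.$$

**The played action is overestimated.** Suppose the sample is stored in $Q\in\mathcal Q_\ell$ for action $a$. Then either $\ell=0$, or the parent $Q'$ of $Q$ satisfies
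$$(6p+2+2pZ(a,Q'))\,\epsilon_{\ell-1}>u/2.$$
Call this event $O(a,Q)$. It does not depend on the round. By (14) and $u\le M$, its probability is $\lesssim e^{-2cu^2/\epsilon_\ell^2}$. The Cauchy–Schwarz inequality, Lemma 5 and Jensen's inequality give
$$\mathbb E\sum_{a,\ell}\sum_{Q\in\mathcal Q_\ell}m(a,Q)\mathbf 1_{O(a,Q)}\lesssim K\sum_\ell2^{\ell d}N_\ell\,e^{-cu^2/\epsilon_\ell^2}\lesssim Ku^{-D}\ln\Big(e+\frac{\tau u^D}K\Big). \tag{16}$$
The last step uses
$$2^{\ell d}N_\ell\lesssim\epsilon_\ell^{-D}\big[\ln(e+\tau u^D/K)+\max\{0,\ln(\epsilon_\ell/u)\}\big].$$

**Sum over epochs and unit cubes.** Fix $\theta\in(\beta,1)$ and put $\Lambda=Ku^{-D}$. In one epoch, the expected number of rounds with gap above $u$ is
$$\lesssim\min\{\tau,\Lambda\ln(e+\tau/\Lambda)\}\lesssim\tau^{1-\theta}\Lambda^\theta.$$
In a unit cube with $V$ visits in total, it is therefore $\lesssim\min\{V,V^{1-\theta}\Lambda^\theta\}$. This is concave in $V$, so we may remove the conditioning and replace $V$ by $T\mu(Q)$.

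We have $\min\{1,y\}^\theta\le2\sum_{j\ge0}2^{-j\theta}\min\{1,2^jy\}$ for $y\ge0$. With Lemma 2(i), this gives
$$\mathbb E\#\{t:\Delta_{A_t}(X_t)>u\}\lesssim T\sum_{j\ge0}2^{-j\theta}\Phi(\mathcal Q_0,2^j\Lambda/T)\lesssim T(nu^D)^{-\beta}.$$
By (1), the expected number of rounds with gap in $(u,2u]$ is also $\lesssim T\min\{1,Hu^\alpha\}$. Hence
$$R\lesssim T\sum_iu_i\min\{1,Hu_i^\alpha,(nu_i^D)^{-\beta}\}.$$
For $\beta\le\beta_1$, apply (9). For $\beta>\beta_1$, apply (8) with $a=1+\alpha$, $b=\alpha+D\beta$ and $v^b=1/(Hn^\beta)$. This gives $R\lesssim TH^{1-\kappa/\beta}n^{-\kappa}$. $\square$

## Appendix F. Proof of Lemmas

### F.1 Proof of Lemma 2

Let $\lambda\ge1$. If all neighbors of $Q$ have mass at most $\lambda mh^d$, then $\mu(B(x,h))\le3^d\lambda mh^d$ for every $x\in Q$. By (2), such cubes have total mass at most $C_\beta(3^d\lambda m)^\beta$.

Every other cube of $\mathcal C$ has a neighbor of mass above $\lambda mh^d$. There are at most $\Phi(\mathcal C^{(1)},\lambda m)/(\lambda mh^d)$ such neighbors. Therefore
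$$\Phi(\mathcal C,m)\le C_\beta(3^d\lambda m)^\beta+\frac{3^d}\lambda\,\Phi(\mathcal C^{(1)},\lambda m).$$
After $k$ iterations,
$$\Phi(\mathcal C,m)\le C_\beta3^{d\beta}\sum_{i=0}^{k-1}\Big(\frac{3^d}\lambda\Big)^i(\lambda^{i+1}m)^\beta+\Big(\frac{3^d}\lambda\Big)^k\sum_{Q\in\mathcal C^{(k)}}\mu(Q). \tag{17}$$

For (i), choose a constant $\lambda$ with $3^d\lambda^{\beta-1}\le1/2$, and let $k\to\infty$.

For (ii), we have $\Phi\le w$, so we may assume $m<w^{1/\beta}$. If $\beta<1$, the claim follows from (i). If $\beta\ge1$, take $\lambda^k=w^{1/\beta}/m$. Then $(\lambda^{i+1}m)^\beta\le w\lambda^{i+1-k}$ for $i<k$. Every term of (17) is thus $\lesssim w\lambda^{1-k}=w(mw^{-1/\beta})^{1-1/k}$, and $1-1/k\ge\theta$.

Finally, $\Phi^*(\mathcal C,m)=\int_1^\infty\Phi(\mathcal C,tm)t^{-2}dt$. The exponents of $m$ in (i) and (ii) are below one, so both bounds pass to $\Phi^*$. $\square$

### F.2 Proof of Lemma 3

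Fix $x$ in the support with $\mu(Q_\ell(x))>0$ for all $\ell$. Write $Q_\ell=Q_\ell(x)$, $\rho_\ell=\rho(Q_\ell)$ and $\Delta_a=\Delta_a(x)$. We may assume that some action has gap in $(u,2u]$. Call an action *good* if $\Delta_a\le u/4$.

Let $\xi(a,Q)$ be the mean noise of a test, or 0 if the test is never completed. Consider a test of rank $j$ on a cube $Q\in\mathcal Q_\ell$. By (4) and Lemma 1, given the past at its opening,
$$\mathrm P(\pm\xi>z\epsilon_\ell)\le\big(e+\hat n(Q)\epsilon_\ell^2/j\big)^{-z^2}\le e^{-z^2}. \tag{18}$$

The *reference test* of a cube is the first test of a good action opened on it. A *failure at level $k$* occurs when the reference test of $Q_k$ is completed with $\xi<-\epsilon_k-u/4$.

Let $Z_\ell$ be the maximum of 0 and the values $-\xi$ of the reference tests of all dyadic cubes contained in $Q_\ell$. For $z\ge1$, (18) gives
$$\mathrm P(Z_\ell>z\epsilon_\ell)\le\sum_{i\ge0}2^{id}e^{-4^{si}z^2}\lesssim e^{-z^2}. \tag{19}$$

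**Step 1: which tests can be opened.** Let $\Delta_a>u$ and $\ell\ge1$. We claim that if $(a,Q_\ell)$ is opened before any failure, then
$$\Delta_a/2\le\xi(a,Q_{\ell-1})+Z_\ell+7\epsilon_\ell. \tag{20}$$

Let $x'\in Q_\ell$ be the point that caused the opening. At that moment, since $\epsilon_{\ell-1}\le2\epsilon_\ell$,
$$\max_bU_b(x')=U(a,Q_{\ell-1})\le\eta_a(x)+\xi(a,Q_{\ell-1})+6\epsilon_\ell.$$
In particular, all indices at $x'$ are finite. Let $k$ be the largest level at which a good action has a complete test on $Q_k(x')$. Tests on one cube run one after another, so the reference test of $Q_k(x')$ is complete. Let $b$ be its action. By maximality of $k$, we have $U_b(x')=U(b,Q_k(x'))$.

- If $k<\ell$, then $Q_k(x')=Q_k$. No failure has occurred, so $U_b(x')\ge\eta_b(x)+\xi(b,Q_k)+\epsilon_k\ge\eta^*(x)-u/2$.
- If $k\ge\ell$, then $Q_k(x')\subset Q_\ell$. So $U_b(x')\ge\eta^*(x)-u/4-\epsilon_\ell-Z_\ell$.

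Since $u<\Delta_a$, both cases give (20).

For $\ell\ge1$, let $V_\ell$ count the actions with $\Delta_a>u$ that satisfy (20). Let $V_0$ count all actions with $\Delta_a>u$. If $\Delta_a\ge28\epsilon_\ell$, then (20) forces $\xi(a,Q_{\ell-1})$ or $Z_\ell$ to be at least $\Delta_a/8$. So (18) and (19) give
$$\mathbb E[V_\ell\mid\text{rounds before the epoch}]\lesssim J_\ell. \tag{21}$$
For $\ell=0$, this holds because $\Delta_a\le M$.

**Step 2: rounds before the first failure.** Fix $\ell$. Let $I_t$ indicate that no failure has occurred before round $t$, that $\pi_t(x)$ comes from a test on $Q_\ell$, and that this action has gap in $(u,2u]$. Then $I_t$ is independent of $X_t$.

If $I_t=1$ and $X_t\in Q_\ell$, the reward goes to that same test, because any larger cube containing $X_t$ also contains $x$. By Step 1, at most $V_\ell$ tests are involved. Their ranks are distinct, and quotas do not increase with rank. With $y=\hat n(Q_\ell)\epsilon_\ell^2$, we get
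$$\sum_tI_t\mathbf 1(X_t\in Q_\ell)\le3\epsilon_\ell^{-2}\sum_{j=1}^{V_\ell}\ln(e+y/j)\le6\epsilon_\ell^{-2}V_\ell\ln(e+y/V_\ell).$$
The second inequality uses $\sum_{j\le V}\ln(V/j)\le V$.

The function $(V,y)\mapsto V\ln(e+y/V)$ is jointly concave and nondecreasing in each variable. Also $\mathbb Ey\le\rho_\ell$. Take expectations, use (21) and divide by $\mu(Q_\ell)$. This gives
$$\mathbb E\sum_tI_t\lesssim\tau\frac{J_\ell}{\rho_\ell}\ln\Big(e+\frac{\rho_\ell}{J_\ell}\Big).$$
Since also $\sum_tI_t\le\tau$, we conclude that $\mathbb E\sum_tI_t\lesssim\tau\varphi(J_\ell/\rho_\ell)$.

**Step 3: probability of failure.** If the first failure is at level $k$, then the reference test of $Q_k$ was opened before any failure. Suppose it was, and let $j$ be its rank. All earlier tests on $Q_k$ belong to distinct actions that are not good. By Step 1,
$$j\le1+\#\{a:u/4<\Delta_a\le u\}+V_k\le\#\{a:u/4<\Delta_a\le2u\}+V_k.$$
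Given the past at the opening, (18) bounds the probability that this test fails by
$$\big(e+\hat n(Q_k)\epsilon_k^2/j\big)^{-(1+u/(4\epsilon_k))^2}\le\frac{j\,e^{-u^2/(16\epsilon_k^2)}}{(1+\hat n(Q_k))\,\epsilon_k^2}.$$
Insert the bound on $j$. By (21) and the definition of $J_k$, the numerator then has expectation $\lesssim J_k$, given the rounds before the epoch.

The count $\hat n(Q_k)$ is binomial with $\tau-1$ trials, so $\mathbb E[1/(1+\hat n(Q_k))]\le1/(\tau\mu(Q_k))$. Hence the first failure is at level $k$ with probability $\lesssim\min\{1,J_k/\rho_k\}\le\varphi(J_k/\rho_k)$.

At most $\tau$ rounds follow a failure. Summing Steps 2 and 3 over the levels proves the lemma. $\square$

### F.3 Proof of Lemma 4

Put $\omega_{i,\ell}=\exp(-u_i^2/(256\epsilon_\ell^2))$ and
$$\Gamma_i(x)=\min\Big\{1,\ \sum_\ell\varphi\Big(\frac{K_i(x)\,\omega_{i,\ell}}{\rho(Q_\ell(x))}\Big)\Big\}.$$
For $u=u_i$, we have $J_\ell\le\sum_{i'\le i+2}K_{i'}(x)\omega_{i',\ell}$. Lemma 3, the bound $S\le\tau$ and subadditivity give $\mathbb ES(x,u_i)\lesssim\tau\sum_{i'\le i+2}\Gamma_{i'}(x)$. By (11),
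$$R_\tau\lesssim\tau\sum_iu_i\int\Gamma_i\,d\mu.$$

Fix $Q\in\mathcal Q_{\ell_i}$ of positive mass, and put $z=K_i(Q)/\rho(Q)$. It remains to show that $\int_Q\Gamma_i\,d\mu\lesssim\mu(Q)\varphi(z)$. This is clear for $z\ge1$, so let $z<1$.

The $\mu$-average over $Q$ of $K_i(x)\omega_{i,\ell}/\rho(Q_\ell(x))$ is at most $t_\ell z$, where
$$t_\ell=\begin{cases}4^{-s(\ell_i-\ell)}&\ell\le\ell_i\\ 2^{(d+2s)(\ell-\ell_i)}\,\omega_{i,\ell}&\ell>\ell_i.\end{cases}$$
For $\ell\le\ell_i$, this holds because $Q_\ell(x)\supset Q$. For $\ell>\ell_i$, it holds because $\int_Q\mu(dx)/\mu(Q_\ell(x))\le2^{d(\ell-\ell_i)}$.

Since $\epsilon_{\ell_i}\asymp u_i$, we have $\sum_\ell\max\{t_\ell,\varphi(t_\ell)\}\lesssim1$. Jensen's inequality and (7) now give
$$\int_Q\Gamma_i\,d\mu\le\mu(Q)\sum_\ell\varphi(t_\ell z)\lesssim\mu(Q)\varphi(z).\qquad\square$$

### F.4 Proof of Lemma 5

We use the Remez inequality of Brudnyi & Ganzburg (1973). Let $V\subset\mathbb R^d$ be a convex body, let $E\subset V$ be measurable with positive volume, and let $g$ be a polynomial of degree at most $s_0$. Then
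$$\sup_V|g|\le\big(4d\,|V|/|E|\big)^{s_0}\sup_E|g|. \tag{22}$$
Fix $a$ and $\ell$, and let $b(Q)$ be the number of batches formed in $Q\in\mathcal Q_\ell$.

**Step 1: determinants double.** Every measurement has $\|v\|\le1$, because $s_0<s$. So all determinants are at most $p^{p/2}$ in absolute value.

A batch from a bin $(i,\pm)$ of $Q$ gives $Q$ a vector whose $i$-th coordinate in the current basis exceeds 2 in absolute value. Replacing $v_i$ by this vector more than doubles the absolute determinant. Let $\Lambda_Q$ be the absolute determinant selected after the first batch of $Q$. Then
$$b(Q)\le1+\log_2(p^{p/2}/\Lambda_Q). \tag{23}$$
The first batch and the priors give $\Lambda_Q\ge\epsilon_\ell^{p-1}$. Hence $b(Q)\le C_1(\ell+1)$ for a constant $C_1$.

**Step 2: a crowded ancestor gives a good start.** Let $0\le k\le\ell$, and let $Q^*$ be the ancestor of $Q$ of level $\ell-k$. Suppose that just after $Q$ forms its first batch, at least $C_02^{k(d-1/s_0)}$ level-$\ell$ cubes in $Q^*$ have a batch. We show that $b(Q)\le C_1(k+1)$, provided the constants $C_0$ and $C_1$ are large enough.

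Take a Euclidean unit vector $\omega\in\mathbb R^p$. Put $g=\omega^\top z_Q$ and $A=\sup_{Q^*}|g|$. By equivalence of norms on polynomials, $A\ge\sup_Q|g|\ge c_0>0$. For the same reason, $g$ varies by at most $C2^{-k}A$ on each level-$\ell$ cube in $Q^*$.

Suppose the mean of $g$ over every existing level-$\ell$ batch in $Q^*$ were at most $2^{-k}A$ in absolute value. Then $|g|\le(C+1)2^{-k}A$ on a fraction at least $C_02^{-k/s_0}$ of $Q^*$. By (22),
$$A\le(4d/C_0)^{s_0}(C+1)A,$$
which is false for large $C_0$. So for every $\omega$, some measurement of $Q$ has $|\omega^\top v|\ge c_02^{-(s+1)k}$.

Choose $p$ measurements in turn, each time taking $\omega$ orthogonal to the vectors already chosen. This shows that $\Lambda_Q\ge(c_02^{-(s+1)k})^p$, and the claim follows from (23).

**Step 3: counting.** Order the cubes in $Q^*$ by the time of their first batch. By Step 2, only the first $C_02^{k(d-1/s_0)}$ of them can have $b(Q)>C_1(k+1)$.

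So for each $k\le\ell$, the unit cube contains at most $C_02^{\ell d}2^{-k/s_0}$ cubes with $b(Q)>C_1(k+1)$. By Step 1, it contains none for $k\ge\ell$. Therefore
$$\sum_Q(b(Q)+1)^4\lesssim2^{\ell d}\sum_{k\ge0}(k+2)^42^{-k/s_0}\lesssim2^{\ell d}.$$
Stage $j$ stores at most $2pjN_\ell$ samples. Hence $m(a,Q)\le2p\,(b(Q)+1)^2N_\ell$, and the lemma follows. $\square$
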